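\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{On Necessary and Sufficient Conditions for Optimal Degradations of Binary-Input Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receiver design and polar code construction both require a binary-input discrete memoryless channel (BIDMC) to be replaced by a smaller one. The best replacement divides $m$ ordered symbols into $n$ cells by means of $n-1$ cuts. Jiao, Cheng, Tang and Xu gave a threshold condition on the cuts that is necessary, but not sufficient, for maximum symmetric capacity. We strengthen it to conditions that are necessary and sufficient. For every BIDMC, the cuts are optimal if and only if no interlacing choice of cuts is better, which can be tested in $O(m)$ operations. Our main result concerns BIDMCs with equally spaced log-likelihood ratios and log-concave transition probabilities, such as the repeated binary symmetric channel. For them, the cuts are optimal if and only if nothing is gained by moving a run of consecutive cuts by one position. Given cumulative probabilities, this is tested in $O(n)$ operations, and for the same class an exactly optimal degradation is found in $O(n^{1+1/t}\log^{t+1}m)$ operations for any fixed integer $t\geq1$.
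\end{abstract}

\section{Introduction}
A digital receiver can keep only a few bits about each channel output. The quantizer that selects these bits limits the rate of the whole system, so it is usually chosen to preserve as much mutual information as possible. The same problem occurs for polar codes \cite{Arikan09}, whose synthetic channels are too large to be handled exactly and are therefore degraded during the code construction \cite{TV13}.

For a binary-input discrete memoryless channel (BIDMC), reference \cite{KY14} shows that it is enough to order the $m$ output symbols by their log-likelihood ratios (LLRs) and to cut them into $n$ cells, and finds the best cuts by dynamic programming. Reference \cite{IO14} lowers the cost to $O(n(m-n))$ with the SMAWK algorithm \cite{SMAWK}. The problem is a case of finding a shortest path with $n$ links in a Monge graph (see \cite{GLM17}), for which faster methods are given in \cite{AST94,Schieber98,Wan24}. Recently, Chi and Lian \cite{CL26} obtained a deterministic bound of $O(m\log m)$.

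A related question is how to recognize the optimum. Jiao, Cheng, Tang and Xu \cite[Theorem 5]{JCTX26} prove that each cut of an optimal symmetric degradation agrees with a threshold determined by its two adjacent cells. This condition is not sufficient: for $m=101$ and $n=10$, their simulations leave $26332$ candidates on average. Reference \cite{AST94} gives an exact criterion, but it involves a Lagrange multiplier that must first be found. For sources with a log-concave \emph{density}, conditions of threshold type are sufficient under various distortion measures \cite{Fleischer64,Trushkin82,Kieffer83,BP25}. On a finite alphabet they are not, even with log-concave probabilities (Remark \ref{rem:runs}).

This paper makes three contributions. First, we give a necessary and sufficient condition for optimality that holds for every BIDMC, has no multiplier, and is tested in $O(m)$ operations. Second, for BIDMCs with equally spaced LLRs and log-concave transition probabilities, we prove that optimality is equivalent to $n(n-1)$ explicit inequalities in which each cut moves by at most one position. The simplest $2(n-1)$ of them already imply the condition of \cite{JCTX26}. Third, for the same class we compute an exact optimum from the cumulative probabilities in $O(n^{1+1/t}\log^{t+1}m)$ operations, for any fixed $t$. This is $o(m)$ when $n\leq m^{1-\eta}$ for a fixed $\eta>0$, whereas the algorithms above take at least linear time in that range. We do not know of earlier statements of these results.

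Several ideas are borrowed. The first result is a short application of the path-swapping argument of \cite{AST94}. The second has the form of the optimality criterion for L$^\natural$-convex functions \cite{Murota03}, although we do not use such convexity. Its proof treats the probabilities and the curvature of the objective on an equal footing, as in \cite{LSZ24}, and reweights them monotonically, in the spirit of \cite{QS09,Tian22}. The main new step is the exchange inequality of Lemma \ref{lem:exchange}. The algorithm combines an exact discrete version of the shooting method of \cite{Max60} with a multilevel search like that of \cite{Schieber98}.

Section \ref{sec:pre} fixes the notation and recalls the condition of \cite{JCTX26}. Section \ref{sec:all} treats arbitrary BIDMCs. Section \ref{sec:lc} proves the main theorem and examines its hypotheses. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:con} concludes. The exchange inequality is proved in the Appendix.

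\section{Preliminaries}
\label{sec:pre}
Write $[m]=\{1,\ldots,m\}$, $\overline{\sigma}=1-\sigma$, and
\[
L(\sigma,\varepsilon)=-\sigma\ln\varepsilon-\overline{\sigma}\ln\overline{\varepsilon},\qquad \hbar(\sigma)=L(\sigma,\sigma),
\]
with $0\ln0=0$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. An \emph{operation} is an arithmetic operation, a comparison or a logarithm on real numbers.

A \emph{profile} is a list of symbols $(q_i,\sigma_i)_{i\in[m]}$ with $q_i>0$ and $0\leq\sigma_1<\cdots<\sigma_m\leq1$. We do not require the $q_i$ to sum to $1$. For integers $0\leq a<b\leq m$, the \emph{cell} $(a,b]$ has weight $p=\sum_{a<i\leq b}q_i$, mean $\varepsilon=p^{-1}\sum_{a<i\leq b}q_i\sigma_i$, and cost
\begin{equation}\label{eq:c}
c(a,b)=p\,\hbar(\varepsilon)=\min_{\varepsilon'\in[0,1]}\sum_{a<i\leq b}q_iL(\sigma_i,\varepsilon').
\end{equation}
The mean is the only minimizer. Put $c(a,a)=0$. Once the cumulative sums of $q_i$ and $q_i\sigma_i$ are known, a cost is evaluated in $O(1)$ operations.

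A \emph{cut vector} with $n$ cells is a sequence $x$ of integers $0=x_0\leq x_1\leq\cdots\leq x_n$, where $x_n=m$ unless stated otherwise. It is \emph{proper} if it is strictly increasing. Let
\[
H(x)=\sum_{j\in[n]}c(x_{j-1},x_j).
\]
We call $x$ \emph{optimal} if it minimizes $H$ among the cut vectors with the same $n$ and the same $x_n$. In the theorems we assume $2\leq n<m$. This notation covers two degradation problems.

\begin{enumerate}
\item \emph{Symmetric degradations.} Let $Q=\sum_{i\in[m]}q_i\mathrm{B}(\sigma_i)$, $\sigma_m\leq1/2$, be the channel that uses the binary symmetric channel (BSC) $\mathrm{B}(\sigma_i)$ with probability $q_i$ and reveals $i$. A degradation of $Q$ is a \emph{C-optimal $2n$-degradation} if it has the largest symmetric capacity among those that are mixtures of $n$ BSCs. A proper cut vector with cell weights $p_j$ and means $\varepsilon_j$ gives the degradation $W_x=\sum_{j}p_j\mathrm{B}(\varepsilon_j)$, of symmetric capacity $1-H(x)/\ln2$. By \cite[Theorem 5]{JCTX26}, every C-optimal $2n$-degradation is equivalent to some $W_x$. Hence, up to equivalence, the C-optimal $2n$-degradations are exactly the $W_x$ with $x$ proper and optimal.

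\item \emph{Unrestricted degradations.} Take any BIDMC and a nondegenerate input distribution, and identify outputs with equal LLRs. Let $q_i$ be the probability of output $i$, and $\sigma_i$ the posterior probability of input $0$. Then $H(x)$ is the conditional entropy of the input given the cell. By \cite{KY14}, some cut vector maximizes the mutual information among all degradations with $n$ outputs. Hence $x$ does so if and only if it is optimal.
\end{enumerate}

The remaining assertion of \cite[Theorem 5]{JCTX26} is that, in the first problem, a proper optimal $x$ satisfies
\begin{equation}\label{eq:thr}
\sigma_{x_j}<\phi(\varepsilon_j,\varepsilon_{j+1})<\sigma_{x_j+1},\qquad
\phi(\varepsilon,\varepsilon')=\frac{\ln(\overline{\varepsilon}/\overline{\varepsilon'})}{\ln\bigl(\overline{\varepsilon}\varepsilon'/(\varepsilon\overline{\varepsilon'})\bigr)},
\end{equation}
for each $j\in[n-1]$ with $\varepsilon_j>0$.

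We need the following known Monge inequality \cite{IO14,GLM17}.

\begin{lemma}\label{lem:monge}
If $a\leq a'\leq b\leq b'$, then $c(a,b)+c(a',b')\leq c(a,b')+c(a',b)$.
\end{lemma}
\begin{proof}
We may assume $a<b'$. Let $\varepsilon$ and $\varepsilon'$ be the means of $(a,b']$ and $(a',b]$, with $\varepsilon'=\varepsilon$ if $a'=b$. Suppose $\varepsilon'\leq\varepsilon$. For $i\leq a'$ we have $L(\sigma_i,\varepsilon')\leq L(\sigma_i,\varepsilon)$, because either $\varepsilon'=\varepsilon$ or $\sigma_i\leq\varepsilon'<\varepsilon$. Now apply (\ref{eq:c}) with $\varepsilon'$ on $(a,b]$ and $\varepsilon$ on $(a',b']$. The case $\varepsilon'>\varepsilon$ is symmetric.
\end{proof}

Taking $a'=b$ shows that splitting a cell never increases the cost. So a proper optimal cut vector exists whenever $n\leq x_n$. Applying the lemma cell by cell gives
\begin{equation}\label{eq:sub}
H(x\wedge y)+H(x\vee y)\leq H(x)+H(y).
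\end{equation}
Finally, the \emph{reversal} of a profile is $(q_{m+1-i},\overline{\sigma_{m+1-i}})_{i\in[m]}$. It turns $x$ into the cut vector $(m-x_{n-j})_j$ and preserves $H$.

\section{Optimal Degradations of Arbitrary BIDMCs}
\label{sec:all}
Condition (\ref{eq:thr}) already follows from comparing $x$ with the vectors obtained by moving a single cut by one position. The analogous fact for $k$-means clustering is known \cite{TelV10}.

\begin{lemma}\label{lem:single}
Let $x$ be proper and $0<\varepsilon_j<\varepsilon_{j+1}<1$. If $H$ does not decrease when $x_j$ alone is changed by $1$ or by $-1$, then (\ref{eq:thr}) holds.
\end{lemma}
\begin{proof}
Move the symbol $i=x_j+1$ into cell $j$. Since $\varepsilon_j$ is not the mean of the enlarged cell, (\ref{eq:c}) shows that the change of $H$ is strictly less than
\[
q_i\bigl(L(\sigma_i,\varepsilon_j)-L(\sigma_i,\varepsilon_{j+1})\bigr)
=q_i\bigl(\sigma_i-\phi(\varepsilon_j,\varepsilon_{j+1})\bigr)\ln\frac{\overline{\varepsilon_j}\,\varepsilon_{j+1}}{\varepsilon_j\,\overline{\varepsilon_{j+1}}}.
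\]
The change is nonnegative, so $\sigma_i>\phi(\varepsilon_j,\varepsilon_{j+1})$. Moving the symbol $x_j$ into cell $j+1$ gives the other inequality.
\end{proof}

To obtain a sufficient condition, we let all cuts move in the same direction, each within one cell. The cut vectors that \emph{interlace} $x$ are those in
\begin{align*}
\mathcal{N}^+(x)&=\{y:\ x_j\leq y_j\leq x_{j+1}\text{ for }j\in[n-1]\},\\
\mathcal{N}^-(x)&=\{y:\ x_{j-1}\leq y_j\leq x_j\text{ for }j\in[n-1]\}.
\end{align*}
Put $g^{\pm}=H(x)-\min\{H(y):y\in\mathcal{N}^{\pm}(x)\}\geq0$.

\begin{theorem}\label{the:all}
For every profile and every cut vector $x$,
\begin{equation}\label{eq:gap}
\max\{g^+,g^-\}\leq H(x)-\min_yH(y)\leq(n-1)(g^++g^-).
\end{equation}
In particular, $x$ is optimal if and only if $g^+=g^-=0$. Both numbers can be computed in $O(m)$ operations.
\end{theorem}
\begin{proof}
The first inequality is immediate. Extend each cut vector to all $j\in\mathbb{Z}$ by $x_j=0$ for $j<0$ and $x_j=m$ for $j>n$. The sum $H(x)=\sum_{j\in\mathbb{Z}}c(x_{j-1},x_j)$ is defined for every nondecreasing integer sequence from $0$ to $m$. It satisfies (\ref{eq:sub}) and is unchanged by a shift of the index. Put $x^+_j=x_{j+1}$.

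Let $y\geq x$ be a cut vector, and define $y^{(r)}_j=\max\{y_{j-r},x_j\}$ for $r\geq0$. Then $y^{(0)}=y$ and $y^{(n-1)}=x$. Moreover, $y^{(r)}\wedge x^+\in\mathcal{N}^+(x)$, and the $j$th entry of $y^{(r)}\vee x^+$ is $y^{(r+1)}_{j+1}$. Thus (\ref{eq:sub}) gives
\[
H(x)-g^++H(y^{(r+1)})\leq H(y^{(r)})+H(x).
\]
Summing over $0\leq r\leq n-2$ yields $H(x)\leq H(y)+(n-1)g^+$. By reversal, $H(x)\leq H(y)+(n-1)g^-$ when $y\leq x$. For an arbitrary $y$ we therefore have
\[
2H(x)-(n-1)(g^++g^-)\leq H(x\vee y)+H(x\wedge y)\leq H(x)+H(y),
\]
which proves (\ref{eq:gap}).

To minimize over $\mathcal{N}^+(x)$, use dynamic programming with the states $[x_j,x_{j+1}]$ at stage $j$. By Lemma \ref{lem:monge}, the transition costs between consecutive stages form a Monge matrix, and this remains so after the values of the earlier stage are added. The SMAWK algorithm \cite{SMAWK} finds all column minima of a $u\times v$ Monge matrix in $O(u+v)$ operations. The stages have at most $m+n$ states in total. The set $\mathcal{N}^-(x)$ is treated in the same way.
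\end{proof}

\section{Optimal Degradations of Log-Concave Lattice BIDMCs}
\label{sec:lc}
The test of Theorem \ref{the:all} looks at every symbol. We now show that it suffices to look next to the cuts when the numbers $\ln(\sigma_i/\overline{\sigma_i})$ are equally spaced and the sequence $q_i\sigma_i$ is log-concave. We also allow the two extreme symbols to be merged tails.

Precisely, a profile with $m\geq2$ is a \emph{log-concave lattice profile} if there are an interval of integers $J\supseteq[m]$, possibly infinite, a function $\ell(u)=\ell_0+u\Delta$ with $\Delta>0$, and positive numbers $(w_i)_{i\in J}$ with $w_i^2\geq w_{i-1}w_{i+1}$, such that
\begin{equation}\label{eq:def}
q_i\sigma_i=\sum_{l\in J_i}w_l,\qquad q_i\overline{\sigma_i}=\sum_{l\in J_i}w_le^{-\ell(l)},\qquad i\in[m].
\end{equation}
Here $J_1=J\cap(-\infty,1]$, $J_m=J\cap[m,\infty)$, and $J_i=\{i\}$ otherwise. The class is closed under reversal and under restriction to two or more consecutive symbols. In the unrestricted problem, a change of the input distribution only changes $\ell_0$ and rescales $w$.

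\begin{rmk}\label{rem:ex}
The following channels have log-concave lattice profiles.
\begin{enumerate}
\item The $N$-fold repetition of $\mathrm{B}(p)$, $0<p<1/2$. This includes the synthetic channels obtained from a BSC by iterating Ar\i kan's plus transform. In the unrestricted problem the $w_i$ are, up to indexing and scale, the numbers $\binom{N}{i}p^{N-i}\overline{p}^{\,i}$. In the symmetric problem one keeps the terms with $i\leq N/2$ and halves the term $i=N/2$, which preserves log-concavity.
\item The Poisson channel with two distinct positive intensities and a counter that saturates.
\item The lattice version of any channel whose LLR has a log-concave density $f$ under input $0$, such as the binary-input Gaussian channel. Here each output is split between the two nearest LLR values in $\Delta\mathbb{Z}$, as in the upgrading operation of \cite{TV13}, and the two tails are merged. The weight at $i\Delta$ is proportional to
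\[
\int_{-\Delta}^{\Delta}f(i\Delta+v)\,e^{-v/2}\sinh\frac{\Delta-|v|}{2}\,dv.
\]
It is log-concave in $i$, since convolution preserves log-concavity \cite{Prekopa73}.
\end{enumerate}
\end{rmk}

The next lemma says that nothing is lost by raising the cuts of $x$ until they are at most $d$ positions below those of an optimal vector.

\begin{lemma}\label{lem:exchange}
Let the profile be a log-concave lattice profile, and let $d\geq0$ be an integer. Let $x,y$ be proper cut vectors with $n\geq2$ cells and last entries $x_n,y_n\leq m$, where either $x_n=m$ or $y_n\leq\min\{x_n+d,m-1\}$. Define the proper cut vectors
\[
x'_j=\max\{x_j,y_j-d\},\qquad y'_j=\min\{y_j,x_j+d\},\qquad 0\leq j\leq n,
\]
which end at $x_n$ and $y_n$, respectively. If $y$ is optimal, then there is a $\lambda_0>0$ such that
\begin{equation}\label{eq:exchange}
H(x)-H(x')\geq\lambda_0\bigl(H(y')-H(y)\bigr)\geq0.
\end{equation}
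\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For a proper cut vector $x$ and $e\in\{1,-1\}$, put
\begin{align*}
\alpha^e_j&=c(x_{j-1},x_j+e)-c(x_{j-1},x_j),&&1\leq j\leq n-1,\\
\beta^e_j&=c(x_{j-1}+e,x_j+e)-c(x_{j-1},x_j),&&2\leq j\leq n-1,\\
\gamma^e_j&=c(x_j+e,x_{j+1})-c(x_j,x_{j+1}),&&1\leq j\leq n-1.
\end{align*}
We can now state the main theorem.

\begin{theorem}\label{the:main}
For a log-concave lattice profile, a proper cut vector $x$ is optimal if and only if
\begin{equation}\label{eq:main}
\alpha^e_j+\sum_{j<l\leq j'}\beta^e_l+\gamma^e_{j'}\geq0\qquad\text{for all }1\leq j\leq j'\leq n-1\text{ and }e=\pm1.
\end{equation}
Given the cumulative sums, (\ref{eq:main}) can be tested in $O(n)$ operations.
\end{theorem}
\begin{proof}
The left side of (\ref{eq:main}) is the change of $H$ when $e$ is added to each of $x_j,\ldots,x_{j'}$. Since $x$ is proper, the result is a cut vector. So the condition is necessary.

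Suppose that $x$ is not optimal. Among the proper optimal cut vectors, choose $y$ with $\sum_j|y_j-x_j|$ smallest. After a reversal if needed, $D=\max_j(y_j-x_j)\geq1$. Let $S=\{j:y_j-x_j=D\}\subseteq[n-1]$, and apply Lemma \ref{lem:exchange} with $d=D-1$. Then $x'=x+\mathbf{1}_S$ and $y'=y-\mathbf{1}_S$. The vector $y'$ is proper and closer to $x$ than $y$ is, so $H(y')>H(y)$. Hence $H(x+\mathbf{1}_S)<H(x)$.

Split $S$ into maximal runs of consecutive indices. Different runs affect disjoint sets of cells, so their contributions to $H(x+\mathbf{1}_S)-H(x)$ add up. One of them is negative, and (\ref{eq:main}) fails.

For the test, put $u^e_1=\alpha^e_1$ and $u^e_j=\min\{\alpha^e_j,u^e_{j-1}+\beta^e_j\}$. Then (\ref{eq:main}) holds if and only if $u^e_j+\gamma^e_j\geq0$ for all $j\in[n-1]$ and $e=\pm1$.
\end{proof}

In the setting of \cite{JCTX26}, the two theorems read as follows.

\begin{corollary}
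Let $Q=\sum_{i\in[m]}q_i\mathrm{B}(\sigma_i)$ with $q_i>0$, $0\leq\sigma_1<\cdots<\sigma_m\leq1/2$ and $2\leq n<m$. A channel is a C-optimal $2n$-degradation of $Q$ if and only if it is equivalent to $W_x$ for a proper $x$ with $g^+=g^-=0$. If $Q$ has a log-concave lattice profile, the last condition may be replaced by (\ref{eq:main}).
\end{corollary}

By Lemma \ref{lem:single}, the inequalities (\ref{eq:main}) with $j=j'$ imply (\ref{eq:thr}). The next two remarks show that neither the long runs nor log-concavity can be omitted from Theorem \ref{the:main}.

\begin{rmk}\label{rem:runs}
Let $n\geq3$, $m=n+1$, $J=[m]$, $\ell(m)<0$, $w_2=\cdots=w_n=1$ and $w_1,w_m\leq1$. A proper cut vector merges a single pair $\{i,i+1\}$, with some loss $\delta_i>0$. An improper one merges at least two such pairs and loses at least as much as each of them. We have $\delta_1\to0$ as $w_1\to0$, and $\delta_n\to0$ as $w_m\to0$. So we can arrange $\delta_n<\delta_1<\delta_i$ for $1<i<n$, with $\delta_1/\delta_n$ arbitrarily large. The cuts $(2,3,\ldots,n)$ are then beaten only by $(1,2,\ldots,n-1)$. They satisfy (\ref{eq:thr}) and all but one of the inequalities (\ref{eq:main}), yet their loss exceeds the optimal loss by an arbitrary factor.
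\end{rmk}

\begin{rmk}\label{rem:lc}
Let $n=2$, and take three symbols with $\ln(\sigma_i/\overline{\sigma_i})=-3,-2,-1$. If $q_1/q_2$ and $q_3/q_2$ are small, both proper cuts satisfy (\ref{eq:thr}) \cite[Section 6]{JCTX26}. Choose $q_3$ so small that their costs differ. Insert $r-1$ symbols of weight $\tau$ into each of the two gaps, keeping the LLRs equally spaced, so that $m=2r+1$. For a cut $a$ in the worse gap, the cost is $H_0+\tau\psi(a)+O(\tau^2)$, where
\[
\psi(a)=\sum_{\text{new }i\leq a}L(\sigma_i,\varepsilon_1)+\sum_{\text{new }i>a}L(\sigma_i,\varepsilon_2)
\]
and $H_0,\varepsilon_1,\varepsilon_2$ belong to the original worse cut. The minimizers of $\psi$ satisfy $\sigma_a\leq\phi(\varepsilon_1,\varepsilon_2)\leq\sigma_{a+1}$, and this threshold lies strictly inside the gap. Hence, for large $r$ and then small $\tau$, the best cut in that gap is not optimal, and every better cut is $\Omega(m)$ positions away.
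\end{rmk}

\section{An Algorithm for the Optimal Degradations}
\label{sec:alg}
Throughout this section the profile is a log-concave lattice profile. For $1\leq j\leq b\leq m$, let $F_j(b)$ be the least cost of $j$ cells ending at $b$, and put
\[
G_j(a)=F_j(a+1)-F_j(a).
\]
By (\ref{eq:sub}), the proper optimal cut vectors with $j$ cells ending at $b$ have a least element $y^{j,b}$. Let $\pi_j(b)$ be its next-to-last entry. An initial part of a least optimal vector is again a least optimal vector. Thus $y^*=y^{n,m}$ satisfies $y^*_j=\pi_{j+1}(y^*_{j+1})$.

\begin{lemma}\label{lem:parent}
Let $j\geq1$.
\begin{enumerate}
\item If $j+1\leq b\leq m-2$, then $\pi_{j+1}(b)\leq\pi_{j+1}(b+1)\leq\pi_{j+1}(b)+1$.
\item If $j\leq a\leq b-2$ and $b\leq m$, then $\pi_{j+1}(b)>a$ if and only if
\begin{equation}\label{eq:test}
G_j(a)+c(a+1,b)-c(a,b)<0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
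If, in Lemma \ref{lem:exchange}, $x$ is optimal and $y$ is a least optimal vector, then (\ref{eq:exchange}) forces $H(y')=H(y)$. So $y'=y$, that is, $y\leq x+d$. The first assertion follows by taking $(x,y,d)$ to be $(y^{j+1,b+1},y^{j+1,b},0)$ and $(y^{j+1,b},y^{j+1,b+1},1)$.

For the second, put $y=y^{j+1,b}$. Suppose $y_j>a$. Let $x$ be $y^{j,a}$ followed by $b$, and let $d=y_j-a-1$. Then $x'_j=a+1$ and $y'_j=y_j-1$, so $H(y')>H(y)$. Lemma \ref{lem:exchange} gives
\[
F_j(a+1)+c(a+1,b)\leq H(x')<H(x)=F_j(a)+c(a,b),
\]
which is (\ref{eq:test}). Now suppose $y_j\leq a$. Let $x$ be $y^{j,a+1}$ followed by $b$, and let $d=a-y_j$. Lemma \ref{lem:exchange}, applied to the reversal of the first $b$ symbols, gives $H(x\wedge(y+d))\leq H(x)$. The $j$th entry of $x\wedge(y+d)$ is $a$. Hence $F_j(a)+c(a,b)\leq F_j(a+1)+c(a+1,b)$, and (\ref{eq:test}) fails.
\end{proof}

As a result, a single value $G_j(a)$ can be propagated forward without the rest of the dynamic programming table.

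\begin{lemma}\label{lem:shoot}
Let $j\in[n-1]$ and $j\leq a\leq m-2$. Given $G_j(a)$ and the cumulative sums, one can decide whether $y^*_j\leq a$ in $O(n\log m)$ operations.
\end{lemma}
\begin{proof}
If $j=n-1$, use (\ref{eq:test}) with $b=m$. Otherwise let $b$ be the largest integer in $[a+1,m-1]$ with $\pi_{j+1}(b)\leq a$. It exists because $\pi_{j+1}(a+1)\leq a$, and by Lemma \ref{lem:parent} a binary search finds it in $O(\log m)$ operations. Since $y^*_{j+1}\leq m-1$ and $\pi_{j+1}$ is nondecreasing on $[j+1,m-1]$, we have $y^*_j\leq a$ if and only if $y^*_{j+1}\leq b$.

If $b=m-1$, the answer is yes. If $b\leq m-2$, the first part of Lemma \ref{lem:parent} forces $\pi_{j+1}(b)=a$ and $\pi_{j+1}(b+1)=a+1$. Therefore
\[
G_{j+1}(b)=G_j(a)+c(a+1,b+1)-c(a,b),
\]
and we continue with $(j+1,b)$ in place of $(j,a)$. There are fewer than $n$ steps.
\end{proof}

Fix an integer $r\geq2$. The following procedure is defined recursively for $t\geq0$.

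\medskip
\noindent\textbf{Algorithm $\mathcal{A}_t$}: The input is a range of $M$ consecutive symbols and a number $N\leq\min\{M,r^t\}$. The output is an optimal division of the range into $N$ nonempty cells, with its cost. The quantities $F,G,y^*$ refer to the current range and the current $N$.
\begin{enumerate}
\item If $N=1$, output the whole range and stop. Otherwise put $s=r^{t-1}$.
\item If $N\leq s$, call $\mathcal{A}_{t-1}$, output its cells and stop.
\item Find $y^*_s\in[s,M-1]$ by binary search. To test whether $y^*_s\leq a$, where $s\leq a\leq M-2$, compute $F_s(a)$ and $F_s(a+1)$ by two calls of $\mathcal{A}_{t-1}$ and apply Lemma \ref{lem:shoot}.
\item Divide the first $y^*_s$ symbols into $s$ cells by $\mathcal{A}_{t-1}$, and output these cells. Remove those symbols, update $M$, replace $N$ by $N-s$, and return to Step 2.
\end{enumerate}

\begin{theorem}\label{the:alg}
Fix an integer $t\geq1$. Given the cumulative sums of a log-concave lattice profile, a proper optimal cut vector can be found deterministically in $O(n^{1+1/t}\log^{t+1}m)$ operations. If $n\leq m^{1-\eta}$ for a fixed $\eta>0$, it can be found in $O(m)$ operations, including the computation of the cumulative sums.
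\end{theorem}
\begin{proof}
Run $\mathcal{A}_t$ with $r=\lceil n^{1/t}\rceil$. Every range that reaches Step 3 is a log-concave lattice profile, so Lemma \ref{lem:shoot} applies to it. Some proper optimal vector has its $s$th cut at $y^*_s$. Optimal divisions of the two sides of that cut therefore combine to an optimal division. Correctness follows by induction on $t$.

Steps 2--4 are executed at most $r$ times. So the worst-case cost $T_t$ satisfies $T_0=O(1)$ and
\[
T_t=O\bigl(r\log m\,(T_{t-1}+r^t\log m)\bigr).
\]
Hence $T_t=O(r^{t+1}\log^{t+1}m)$ for fixed $t$, and $r\leq2n^{1/t}$ gives the first bound. For the second, take $t=\lceil1/\eta\rceil$, so that $n^{1+1/t}\leq m^{1-\eta^2}$.
\end{proof}

For example, for the sizes $m=n^2+1$ considered in \cite{JCTX26}, the choice $t=2$ uses $O(m^{3/4}\log^3m)$ operations on a log-concave lattice profile once its cumulative sums are known.

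\section{Conclusions}
\label{sec:con}
The necessary condition of \cite{JCTX26} tests one cut at a time. It becomes an exact characterization when the cuts may move together. For an arbitrary BIDMC each cut has to move only within an adjacent cell. For a log-concave lattice profile one position suffices, and an optimal degradation can be computed from the cumulative sums in time almost linear in $n$ and polylogarithmic in $m$.

Theorems \ref{the:main} and \ref{the:alg} assume both equal spacing and log-concavity. We do not claim them for general synthetic channels of polar codes, or for a Gaussian channel whose output is merely binned uniformly. For arbitrary BIDMCs our linear bound concerns testing optimality, and we do not improve the bound of \cite{CL26} for finding an optimum.

\section{Appendix: Proof of Lemma \ref{lem:exchange}}
\begin{proof}
We write the cost as the measure of a union of triangles, and then compare this measure with its translate.

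\emph{Step 1: the measure.} Extend $w$ to a positive, continuous, log-concave function on $\mathbb{R}$ by interpolating and extrapolating $\ln w$ linearly. For $i\in\mathbb{Z}$ and $z\in\mathbb{R}$, put
\[
f_i(z)=w(i)\ln\bigl(1+e^{-\ell(z)}\bigr)+w(i)e^{-\ell(i)}\ln\bigl(1+e^{\ell(z)}\bigr).
\]
Then
\begin{equation}\label{eq:der}
f_i'(z)=w(i)\,\kappa(z)\,\bigl(e^{(z-i)\Delta}-1\bigr),\qquad \kappa(z)=\frac{\Delta}{1+e^{\ell(z)}},
\end{equation}
and $\kappa$ is log-concave. Put $\hat0=\inf J-1$ and $\hat m=\sup J$, which may be infinite, and $\hat a=a$ for $0<a<m$. By (\ref{eq:c}) and (\ref{eq:def}),
\begin{equation}\label{eq:cf}
c(a,b)=\min_{z\in\mathbb{R}}\sum_{\hat a<i\leq\hat b}f_i(z).
\end{equation}
For $a<b$, (\ref{eq:der}) shows that the minimizer lies in $[\hat a,\hat b]$.

Let $\mu$ be the measure on $\mathbb{Z}\times\mathbb{R}$ with density $w(i)\kappa(u)|e^{(u-i)\Delta}-1|$ with respect to the product of counting measure and Lebesgue measure. A \emph{chain} is a sequence $\xi_0\leq\xi_1\leq\cdots\leq\xi_{2n}$ of real numbers, except that $\xi_0$ may be $\hat0$ and $\xi_{2n}$ may be $\hat m$ when these are infinite. Define
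\[
T_s(a,b)=\begin{cases}\{(i,u):a<i<u\leq b\},&s\text{ odd},\\ \{(i,u):a<u<i\leq b\},&s\text{ even},\end{cases}
\qquad R(\xi)=\bigcup_{s=1}^{2n}T_s(\xi_{s-1},\xi_s).
\]
The union is disjoint. Integrating (\ref{eq:der}) gives
\begin{equation}\label{eq:area}
\mu(R(\xi))=\sum_{j\in[n]}\ \sum_{\xi_{2j-2}<i\leq\xi_{2j}}\bigl(f_i(\xi_{2j-1})-f_i(i)\bigr).
\end{equation}
This is finite, since the sums in (\ref{eq:def}) converge and only finitely many $i\notin J$ occur.

Say that $\xi$ \emph{represents} a cut vector $v$ if $\xi_0=\hat0$, $\xi_{2n}=\widehat{v_n}$, and $\lfloor\xi_{2j}\rfloor=v_j\in[m-1]$ for $j\in[n-1]$. In that case (\ref{eq:cf}) and (\ref{eq:area}) give
\begin{equation}\label{eq:rep}
\mu(R(\xi))\geq H(v)-K(v_n),\qquad K(b)=\sum_{\hat0<i\leq\hat b}f_i(i).
\end{equation}
For a proper $v$, equality holds for its \emph{canonical chain}, whose even entries are the $\widehat{v_j}$ and whose odd entries are the minimizers in (\ref{eq:cf}).

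Let $\xi$ and $\zeta$ be the canonical chains of $x$ and $y$, and put
\[
\xi'=\xi\vee(\zeta-d),\qquad\zeta'=\zeta\wedge(\xi+d).
\]
We have $\xi_0=\zeta_0$, and the hypothesis on the last entries gives $\zeta_{2n}\leq\xi_{2n}+d$. So $\xi'$ has the endpoints of $\xi$ and represents $x'$, while $\zeta'$ has the endpoints of $\zeta$ and represents $y'$. Every chain $\omega$ with $\zeta'\leq\omega\leq\zeta$ represents a cut vector ending at $y_n$. Since $y$ is optimal, (\ref{eq:rep}) yields
\begin{equation}\label{eq:opt}
\mu(R(\omega))\geq\mu(R(\zeta)),\qquad \mu(R(\zeta'))-\mu(R(\zeta))\geq H(y')-H(y)\geq0.
\end{equation}

\emph{Step 2: translation.} Let $\mu'(A)=\mu(A-(d,d))$. As $d$ is an integer, $\mu'$ has the density
\[
h(i,u)=\frac{w(i-d)\,\kappa(u-d)}{w(i)\,\kappa(u)}
\]
with respect to $\mu$. This formula defines a positive continuous function on $\mathbb{R}^2$. By log-concavity, it is nondecreasing in each variable.

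Fix $\lambda>0$, and let $U=\{(i,u):h(i,u)>\lambda\}$. The set $\{u:h(u,u)>\lambda\}$ equals $(\theta,\infty)$ for some $\theta\in[-\infty,\infty]$. Define a chain between $\zeta'$ and $\zeta$ by
\[
\omega_s=\min\{\zeta_s,\max\{\zeta'_s,\theta\}\}.
\]
We claim that
\begin{equation}\label{eq:incl}
R(\omega)\subseteq\bigl(R(\zeta')\cap U\bigr)\cup\bigl(R(\zeta)\setminus U\bigr).
\end{equation}
Take $(i,u)\in T_s(\omega_{s-1},\omega_s)$, and write $u^-=\min\{i,u\}$ and $u^+=\max\{i,u\}$.
\begin{itemize}
\item If $(i,u)\in U$, then $h(u^+,u^+)>\lambda$. So $\omega_s\geq u^+>\theta$, which forces $\omega_s=\zeta'_s$. Since $\zeta'_{s-1}\leq\omega_{s-1}$, the point lies in $T_s(\zeta'_{s-1},\zeta'_s)$.
\item If $(i,u)\notin U$, then $h(u^-,u^-)\leq\lambda$. So $\omega_{s-1}<u^-\leq\theta$, which forces $\omega_{s-1}=\zeta_{s-1}$. Since $\omega_s\leq\zeta_s$, the point lies in $T_s(\zeta_{s-1},\zeta_s)$.
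\end{itemize}
This proves (\ref{eq:incl}). Together with (\ref{eq:opt}), it gives
\begin{equation}\label{eq:level}
\mu(R(\zeta')\cap U)-\mu(R(\zeta)\cap U)\geq\mu(R(\omega))-\mu(R(\zeta))\geq0.
\end{equation}
Put $\lambda_0=h(\zeta'_1,\zeta'_1)>0$. For $\lambda<\lambda_0$ we have $\theta<\zeta'_1$, hence $\omega=\zeta'$, and the middle term of (\ref{eq:level}) is at least $H(y')-H(y)$. Integrating (\ref{eq:level}) over $\lambda\in(0,\infty)$ therefore gives
\begin{equation}\label{eq:trans}
\mu'(R(\zeta'))-\mu'(R(\zeta))\geq\lambda_0\bigl(H(y')-H(y)\bigr).
\end{equation}

\emph{Step 3: uncrossing.} For $a\leq a'\leq b\leq b'$, the sets $T_s(a,b)$ and $T_s(a',b')$ are contained in $T_s(a,b')$, and their intersection is $T_s(a',b)$. Thus $\mu'(T_s(\cdot,\cdot))$ satisfies the inequality of Lemma \ref{lem:monge}, and $\mu'(R(\cdot))$ satisfies (\ref{eq:sub}) on chains. The minimum of $\zeta$ and $\xi+d$ is $\zeta'$, and their maximum is $\xi'+d$. Since $\mu'(R(\xi+d))=\mu(R(\xi))$, and likewise for $\xi'$, we obtain
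\[
\mu'(R(\zeta'))+\mu(R(\xi'))\leq\mu'(R(\zeta))+\mu(R(\xi)).
\]
Combining this with (\ref{eq:rep}) and (\ref{eq:trans}) gives
\[
H(x)-H(x')\geq\mu(R(\xi))-\mu(R(\xi'))\geq\lambda_0\bigl(H(y')-H(y)\bigr)\geq0.\qedhere
\]
\end{proof}

\end{document}
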